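\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\mathbb{R}}

\title{A Short Global Complexity Analysis of the\\ Inexact Proximal Quasi-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheinberg and Tang showed that a proximal quasi-Newton method with bounded Hessian approximations converges at the rate $O(1/k)$ when its $k$-th subproblem is solved to accuracy $O(1/k^2)$. We derive their theorem from one elementary inequality and one telescoping sum. The inequality bounds the model along the whole ray from the current iterate through a solution, where earlier proofs stop at the solution. The resulting constant is smaller, and the same sum covers subproblems that are solved accurately only with a fixed probability.
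\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\br^n}\ F(x):=f(x)+g(x),
\end{equation}
with $f:\br^n\to\br$ convex and differentiable and $g:\br^n\to\br\cup\{+\infty\}$ convex. The leading example is $g(x)=\lambda\|x\|_1$. A proximal quasi-Newton method replaces $f$ near the iterate $x^k$ by a quadratic with Hessian $H_k$ and minimizes the resulting model up to an error $\phi_k$. In the version of Scheinberg and Tang \cite{ST}, a step is accepted when $F$ falls by at least a fraction $\rho$ of the decrease in the model.

Their main result \cite[Theorem 10]{ST}\footnote{Theorem numbers and comments on the text of \cite{ST} refer to the arXiv version, where this theorem is in Section 4.2.} says that errors $\phi_k\le a^2/k^2$, with $0<a\le1$, give
\begin{equation}\label{eq:ST}
F(x^k)-F(x^*)\le \frac{\max\{ba,1/c\}}{k-1},\qquad k\ge2,
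\end{equation}
where $x^*$ solves \eqref{eq:P}. The constants $b$ and $c$, recalled in Section~\ref{sec:constants}, do not involve the initial gap $F(x^0)-F(x^*)$. Consecutive matrices $H_k$ may be unrelated, and $\sum_k\sqrt{\phi_k}$ may diverge, which the analysis of \cite{SLB} does not allow. The proof in \cite{ST} estimates the step length from both sides by means of approximate subgradients, sorts the iterations into two types, and tracks the last iteration of the first type.

We obtain three results.
\begin{enumerate}
\item A direct proof of the $O(1/k)$ rate (Lemma~\ref{lem:ray} and Theorem~\ref{thm:main}). It requires neither a uniform lower bound on $H_k$ nor Lipschitz continuity of $g$.
\item The bound \eqref{eq:ST} itself, by a comparison of constants (Corollary~\ref{cor:ST}). Its printed form needs two corrections: a factor is dropped in the formula for $c$, and the Lipschitz bound on $g$ is assumed on a level set but used outside it. Counterexamples show that both points need repair. Theorem~\ref{thm:main} gives the $O(1/k)$ rate under the printed hypotheses as well.
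\item The extension to random errors \cite[Theorem 15]{ST}, with a smaller constant (Theorem~\ref{thm:random}). A failure probability $p$ just replaces $\rho$ by $(1-p)\rho$.
\end{enumerate}

Most of our tools are known. Testing the model at $x^k+t(x^*-x^k)$ with $t\in[0,1]$ is a device of Nesterov and Polyak \cite{NP} and Nesterov \cite{N}. Ghanbari and Scheinberg \cite{GS} applied it to the present method for strongly convex $f$. Choosing $t$ of order $1/k$ is standard for inexact Frank--Wolfe methods \cite{J,LJSP}, and letting the initial gap enter the constant appears in \cite{LJSP,RT}. Doikov and Nesterov \cite[Theorem 1]{DN} treat errors $O(1/k^2)$ for a model that majorizes $F$, with $H_k$ a fixed multiple of the identity. That setting corresponds to $\rho=1$, and there our argument is essentially the known one.

The simplest analysis we know for general $H_k$ and $\rho<1$ is that of Lee and Wright \cite{LW}, continued in \cite{LW2,PZZ}. It uses a relative error criterion, so it does not contain \eqref{eq:ST}. It combines the inequality for $t\in[0,1]$ \cite[Lemma 5]{LW} with a separate lemma on sequences \cite[Lemma 6]{LW}. The run is split into a linear and a sublinear phase, according to whether the constraint $t\le1$ is active, and the length of the first phase depends on the initial gap.

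Our simplification is to remove that constraint. The value of $t$ that makes the recursion telescope is $2/(\rho k)$, and for $\rho=0.01$, as in the experiments of \cite{ST}, it exceeds $1$ until $k=200$. We observe that passing beyond $x^*$ costs only a multiple of $t-1$. Since $t-1\le t^2/4$, the quadratic term absorbs this cost. One inequality then serves at every iteration, so no phases or sequence lemma are needed, and for Lipschitz $g$ the initial gap disappears. We are not aware of an earlier use of this observation.

Section~\ref{sec:framework} recalls the method, and Section~\ref{sec:basic} gives the assumptions and the inequality. Section~\ref{sec:rate} proves the rate and compares constants. Random errors are treated in Section~\ref{sec:random}.

\section{Algorithmic framework}\label{sec:framework}

Fix $\rho\in(0,1]$ and a point $x^0$ with $F(x^0)<\infty$. Iteration $k$ uses a positive definite matrix $H_k$ and the model
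\[
Q_k(u):=f(x^k)+\langle\nabla f(x^k),u-x^k\rangle+\tfrac12\langle u-x^k,H_k(u-x^k)\rangle+g(u),
\qquad Q_k^*:=\inf_u Q_k(u).
\]
The next iterate is an approximate minimizer of the model that passes a sufficient decrease test:
\begin{align}
Q_k(x^{k+1})&\le\min\{F(x^k),\ Q_k^*+\phi_k\},\label{eq:inexact}\\
F(x^k)-F(x^{k+1})&\ge\rho\,\bigl(F(x^k)-Q_k(x^{k+1})\bigr).\label{eq:accept}
\end{align}
In \cite{ST}, $H_k$ is found by adding growing multiples of the identity to a Hessian estimate until \eqref{eq:accept} holds. Our results apply to every sequence that satisfies \eqref{eq:inexact} and \eqref{eq:accept}.

\section{Assumptions and the basic inequality}\label{sec:basic}

We keep only part of the hypotheses of \cite{ST}.

\begin{assumption}\label{as}
Problem \eqref{eq:P} has a solution $x^*$, and there are constants $D,M>0$ such that $\|x^k-x^*\|\le D$ and $H_k\preceq MI$ for all $k$.
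\end{assumption}

Write $\Delta_k:=F(x^k)-F(x^*)$ and $s_+:=\max\{s,0\}$. Conditions \eqref{eq:inexact} and \eqref{eq:accept} combine into
\begin{equation}\label{eq:decrease}
\Delta_k-\Delta_{k+1}\ge\rho\,\bigl(F(x^k)-Q_k^*-\phi_k\bigr)_+ .
\end{equation}
In particular, $0\le\Delta_k\le\Delta_0$. Let $L_g$ be a Lipschitz constant of $g$ on $\br^n$, with $L_g=\infty$ if there is none, and set
\[
\Gamma:=\min\{\Delta_0,\ 2L_gD\},\qquad R:=2MD^2+\Gamma .
\]

\begin{lemma}\label{lem:ray}
Under Assumption~\ref{as}, for every $k$ and every $t\ge0$,
\[
F(x^k)-Q_k^*\ \ge\ t\Delta_k-\tfrac14Rt^2 .
\]
\end{lemma}

\begin{proof}
Since $(t-1)_+\le t^2/4$, it suffices to show that
\begin{equation}\label{eq:claim}
Q_k^*-F(x^k)\le -t\Delta_k+\tfrac12MD^2t^2+(t-1)_+\Gamma .
\end{equation}
Evaluate $Q_k$ at $u=x^k+t(x^*-x^k)$ and use $\langle\nabla f(x^k),x^*-x^k\rangle\le f(x^*)-f(x^k)$ to get
\[
Q_k^*-F(x^k)\le -t\Delta_k+\tfrac12MD^2t^2+\bigl[g(u)-(1-t)g(x^k)-t\,g(x^*)\bigr].
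\]
For $t\le1$ the bracket is nonpositive by convexity. For $t>1$ and $\Gamma=2L_gD$ it equals
\[
g(u)-g(x^*)+(t-1)\bigl(g(x^k)-g(x^*)\bigr)\le 2(t-1)L_gD,
\]
because $\|u-x^*\|\le(t-1)D$. For $t>1$ and $\Gamma=\Delta_0$, inequality \eqref{eq:claim} follows from its case $t=1$, since $-\Delta_k\le-t\Delta_k+(t-1)\Delta_0$.
\end{proof}

\section{Sublinear convergence}\label{sec:rate}

\subsection{The exact and inexact cases}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and let $\phi_k\le a^2/k^2$ for some $a\ge0$ and all $k\ge1$. Then
\[
F(x^k)-F(x^*)\le\frac{R/\rho+\rho a^2}{k-1},\qquad k\ge2 .
\]
\end{theorem}

\begin{proof}
Put $C=R/\rho+\rho a^2$. By \eqref{eq:decrease} and Lemma~\ref{lem:ray},
\begin{equation}\label{eq:rec}
\Delta_k-\Delta_{k+1}\ge\rho\Bigl(t\Delta_k-\frac{Rt^2}{4}-\frac{a^2}{k^2}\Bigr)
\qquad\text{for all } k\ge1,\ t\ge0 .
\end{equation}
Take $t=2/(\rho k)$ and multiply by $k^2$:
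\begin{equation}\label{eq:telescope}
k^2\Delta_{k+1}\le k(k-2)\Delta_k+C\le(k-1)^2\Delta_k+C .
\end{equation}
Summing over iterations $1,\dots,k$ gives $k^2\Delta_{k+1}\le kC$.
\end{proof}

\begin{remark}
If $\phi_k=0$ for all $k\ge0$, the theorem applied to the sequence $x^0,x^0,x^1,x^2,\dots$ gives $\Delta_k\le R/(\rho k)$ for $k\ge1$. For $0<\sigma\le M$ we have $R\le2(DM+L_g)^2/M\le 2M^2(DM+2L_g)^2/\sigma^3$, so this contains the bound for the exact method in \cite[Theorem 6]{ST}.

The relative criterion of \cite{LW} is $\phi_k=\eta\,(F(x^k)-Q_k^*)$ with $0\le\eta<1$. It turns \eqref{eq:decrease} into the error-free inequality with $(1-\eta)\rho$ in place of $\rho$, so the same proof gives $\Delta_k\le R/((1-\eta)\rho k)$. We do not recover the early linear rate found in \cite{LW}.
\end{remark}

\subsection{The constants of Scheinberg and Tang}\label{sec:constants}

The convergence proof is complete, and it remains to compare its constant with that of \eqref{eq:ST}. In \cite{ST}, $L_g$ is finite and $H_k\succeq\sigma I$ for some $0<\sigma\le M$. The constants are
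\begin{equation}\label{eq:bc}
b=\theta D\sqrt{2M}+\frac{2(1+\theta)L_g}{\sigma}\sqrt{2M}+2,\qquad
c=\frac{\rho\left(\frac{\sigma^2}{M^2}(1-\theta^{-1})^2-2\theta^{-1}-3\theta^{-2}\right)}
{2\left(\sqrt\sigma D+\frac{2L_g(1+\theta^{-1})}{\sqrt\sigma}+\sqrt2\,\theta^{-1}\right)^2},
\end{equation}
where $\theta>1$ is any number large enough that $c>0$. Remarks~\ref{rem:sigma} and~\ref{rem:level} explain the two differences from the printed statement.

\begin{corollary}\label{cor:ST}
If $L_g<\infty$ and $0<a\le1$, then $R/\rho+\rho a^2\le\max\{ba,1/c\}$. Hence Theorem~\ref{thm:main} implies \eqref{eq:ST} for every such $\theta$.
\end{corollary}

\begin{proof}
From $R\le2MD^2+2L_gD\le2M(D+L_g/\sigma)^2$ we get $\theta\sqrt R\le b-2$. The numerator of $c$ is at most $\rho\sigma/M$. Its denominator equals $\sigma\bigl(b-2+2\sqrt{M/\sigma}\bigr)^2/(M\theta^2)$, which is at least $\sigma b^2/(M\theta^2)$. Thus $1/c\ge b^2/(\rho\theta^2)$, and
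\[
\frac R\rho+\rho a^2\le\frac{(b-2)^2}{\rho\theta^2}+2a
\le\Bigl(1-\frac2b\Bigr)\frac1c+\frac2b\,ba\le\max\{ba,1/c\}. \qedhere
\]
\end{proof}

The next two remarks are not used in any proof.

\begin{remark}\label{rem:sigma}
The value of $c$ in \eqref{eq:bc} is the one derived in the proof of \cite[Theorem 10]{ST}, before a final simplification that writes $D$ in place of $\sqrt\sigma D$. For $\sigma\le1$ the printed $c$ is at most the one in \eqref{eq:bc}, so Corollary~\ref{cor:ST} also gives the printed bound. For large $\sigma$ the printed bound is false. Take $n=1$, $f(x)=\sigma x^2/4$, $g=0$, $H_k=M=\sigma$, $\rho=1$ and $x^0=D=1$. Exact steps give $x^k=2^{-k}$ and $\Delta_2=\sigma/64$. With $L_g=0$, any $\theta\ge10$ and $a=1/b$, the printed bound would give $\Delta_2<5$ for every $\sigma$.
\end{remark}

\begin{remark}\label{rem:level}
The assumptions of \cite{ST} ask for the Lipschitz bound on $g$ only on the level set $\mathcal X_0=\{x:F(x)\le F(x^0)\}$. The proof of \cite[Lemma 4]{ST} uses it at arbitrary points, and that lemma is later needed at $2x^{k+1}-x^k$, which may lie outside $\mathcal X_0$. We therefore take $L_g$ on all of $\br^n$, where it is finite for $\lambda\|x\|_1$ and every other norm. If $g$ is Lipschitz only on $\mathcal X_0$, Theorem~\ref{thm:main} still holds with $\Gamma=\Delta_0$, but \eqref{eq:ST} can fail.

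To see this, let $e_0,\dots,e_3$ be the unit vectors of $\br^4$, and let $d(z)$ be the distance from $z$ to their convex hull. For $K\ge1$ put
\[
f(z)=K\bigl(z_0^2+\tfrac12z_1^2+\tfrac14z_2^2\bigr)+256K^3d(z)^2,\qquad
g(z)=\bigl(2Kd(z)-\tfrac18\bigr)_+ .
\]
Both functions are convex, $\nabla f$ is Lipschitz, and $e_3$ is the only solution. Take $x^k=e_{\min\{k,3\}}$, $H_k=I/8$ and $\rho=1/4$. On $\mathcal X_0$ we have $d\le1/(16K)$, so $g$ vanishes there. For $k\le2$ and $w=F(x^k)=2^{-k}K$,
\[
Q_k(z)-F(x^k)=2w(z_k-1)+\tfrac1{16}\|z-e_k\|^2+g(z).
\]
This is at least $-2w-\frac18$, because $z_k\ge-d(z)$, and it equals $-2w+\frac18<0$ at $z=e_{k+1}$. So \eqref{eq:inexact} holds with $\phi_k=1/4$. Also $F$ falls by at least $w/2$, which gives \eqref{eq:accept}. For $k\ge3$ the steps are exact. The printed hypotheses thus hold with $a=1$ and with $b,c$ independent of $K$, while $\Delta_2=K/4$ is arbitrarily large.
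\end{remark}

\section{Subproblems solved to random accuracy}\label{sec:random}

A randomized solver, such as randomized coordinate descent, meets a prescribed tolerance only with some probability. Let $x^0$, $x^*$, $D$ and $M$ be deterministic, and let $\mathcal F_k$ be the $\sigma$-algebra of the history up to and including the computation of $x^k$.

\begin{theorem}\label{thm:random}
Let \eqref{eq:inexact}, \eqref{eq:accept} and Assumption~\ref{as} hold almost surely. Suppose that, for some $a\ge0$ and $0\le p<1$,
\[
P\bigl(\phi_k\le a^2/k^2\mid\mathcal F_k\bigr)\ge1-p\qquad\text{for all }k\ge1 .
\]
Then, with $r=(1-p)\rho$,
\[
E\bigl[F(x^k)-F(x^*)\bigr]\le\frac{R/r+ra^2}{k-1},\qquad k\ge2 .
\]
If $L_g<\infty$ and $0<a\le1$, the right side is at most $\max\{ba,1/c\}/\bigl((1-p)(k-1)\bigr)$.
\end{theorem}

\begin{proof}
Fix $k\ge1$ and $t\ge0$. The variable $Z=t\Delta_k-Rt^2/4-a^2/k^2$ is bounded and $\mathcal F_k$-measurable. By \eqref{eq:decrease} and Lemma~\ref{lem:ray}, $\Delta_k-\Delta_{k+1}\ge\rho Z_+\mathbf 1\{\phi_k\le a^2/k^2\}$. Therefore
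\[
E[\Delta_k-\Delta_{k+1}\mid\mathcal F_k]\ge rZ_+\ge rZ .
\]
Taking expectations shows that the nonnegative numbers $E\Delta_k$ satisfy \eqref{eq:rec} with $r$ in place of $\rho$. Summing \eqref{eq:telescope} for these numbers gives the first claim. The second follows from $R/r+ra^2\le(R/\rho+\rho a^2)/(1-p)$ and Corollary~\ref{cor:ST}.
\end{proof}

The bound in \cite[Theorem 15]{ST} carries an additional factor $2-p$, which its authors expected could be improved. Theorem~\ref{thm:random} removes it.

\section{Conclusion}

The global rate of the inexact proximal quasi-Newton method rests on one estimate: the model can be decreased by at least $t\Delta_k-Rt^2/4$ for every $t\ge0$. Because $t$ is unrestricted, the choice $t=2/(\rho k)$ is available from the first iteration. The bounds for exact, inexact and randomly inexact subproblems then come from the same sum.

\end{document}
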